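# HyNWT: A Nearest-to-Witness Tree Motion Planning Algorithm with Finite-Iteration Cost Bounds for Hybrid Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents HyNWT, a sparse tree algorithm for optimal motion planning of hybrid systems. The tree grows by cost levels, and each witness keeps the nearest vertex offered to it rather than the cheapest. Pruning errors then add in squares. We assume compact flow, jump and initial sets, Lipschitz data, and a positive running cost plus a nonnegative jump cost. HyNWT returns motion plans for the given system, with no inflation of its flow and jump sets. We compare them with *regular* plans, which have safety and goal margins and may hit guards but not graze them. With step $h$ and witness spacing $\delta$, the excess cost over any regular plan vanishes with $h+\delta/\sqrt h$, and it is linear in this quantity for transversal impacts. An anytime version is therefore asymptotically optimal whenever regular plans approach the optimal cost. If transversal plans with boundedly many jumps do so at a price linear in their margin, the gap after $k$ iterations is $O(k^{-2/(3n+2m+2)})$, for $n$ states and $m$ inputs. In contrast, HySST with pruning radius $\delta_s$ can, with positive probability, keep a gap of order $\sqrt{\delta_s}$ forever.

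## I. Introduction

An optimal motion planner looks for a cheap and safe trajectory from an initial set to a final set. Without a steering function, it must rely on forward simulation. The stable sparse RRT (SST) [1] does so while keeping only the cheapest vertex near each witness point, and recent near-optimal planners apply the same rule to cells [2], [3]. For continuous-time systems, asymptotic optimality is obtained by searching the state-cost space [4], [5] or by label correction on refining grids [6]. Deshpande and How [7] prove deterministic finite-sample bounds for differentially flat systems, with command sets that grow exponentially in the reciprocal of the dispersion. Moncton and Frew [8] observe that cheap vertices can crowd out the ones needed in the analysis of SST, and they revise that analysis under a local controllability hypothesis.

For hybrid systems, Wang and Sanfelice introduced HyRRT [9] and HySST [10]. The main theorem of [10] states that, with probability tending to one, HySST finds a plan whose cost is within a factor $1+\alpha\cdot(\text{clearance})$ of the optimum. No rate is given. Moreover, the plan solves an *inflated* system, in which a ball may bounce without touching the floor.

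This paper strengthens that guarantee by changing the pruning rule. Under the compactness, Lipschitz and cost conditions of Assumption 3.1, we prove the following.

1. **No inflation.** At a fine enough resolution, HyNWT returns a plan for the original system that nearly matches the cost of any given regular plan (Theorem 5.6). The bound is deterministic and explicit. It allows measurable inputs and needs no controllability.
2. **Optimality with a rate.** The anytime version converges to the optimal cost if regular plans approach it. Under the transversality and margin condition of Corollary 5.7, accuracy $\varepsilon$ takes $O(\varepsilon^{-(3n/2+m+1)})$ iterations.
3. **The inflated setting.** If inflation is allowed, positive safety clearance is the only condition needed on the optimal plan. The factor in [10] then becomes $1$ in the limit (Corollary 5.8).
4. **Limits of the old rule.** For transversal plans, witness spacing $\delta$ gives a gap $O(\delta^{2/3})$. For HySST, no uniform guarantee better than order $\sqrt{\delta_s}$ is possible (Proposition 6.3). The theorem of [10] also fails as stated (Example 6.2).

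We know of no earlier finite-iteration cost bound for a forward-simulation planner on uninflated hybrid systems.

Several ingredients come from earlier work. Witnesses are due to [1], and indexing vertices by cost follows [4]. Keeping the nearest neighbors of a net of query points is Dudley's device for approximating convex bodies [11]. The scaling $\delta/\sqrt h$ is the diffusive one familiar from Markov chain and semi-Lagrangian approximations of value functions [12], [13]. Those schemes interpolate, whereas every vertex here is reached by a true solution. First-order time discretization of nonconvex dynamics was studied by Sandberg [14], and we derive the form we need from a theorem of Bárány and Grinberg [15].

Sections II and III fix the notation and the problem. Section IV describes HyNWT, and Section V analyzes it. Section VI treats the bouncing ball and compares HyNWT with HySST.

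## II. Notation and Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\operatorname{conv}$ for the convex hull. An *$h$-net* of a set $S$ is a finite subset of $S$ that has a point within distance $h$ of every point of $S$. For $h\le1$, a compact subset of $\mathbb R^d$ has an $h$-net with $O(h^{-d})$ points. All nets below have this size.

### B. Preliminaries

Following [16], consider the hybrid system

$$
\mathcal H:\quad \dot x=f(x,u),\ \ (x,u)\in C;\qquad x^+=g(x,u),\ \ (x,u)\in D,
$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Let $C',D'$ be the projections of $C,D$ onto the state space, and let $U_C,U_D$ be their projections onto the input space.

**Definition 2.1 (Solution pair).** Let $0=t_0\le\dots\le t_{J+1}<\infty$. A pair $\psi=(\phi,u)$ on $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$ is a solution pair if it starts in $\overline C\cup D$ and the following hold.

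1. Each $\phi(\cdot,j)$ is absolutely continuous, and each $u(\cdot,j)$ is measurable and bounded. On $(t_j,t_{j+1})$, we have $\psi(t,j)\in C$ everywhere and $\dot\phi=f(\phi,u)$ almost everywhere.
2. For $j<J$, we have $(q_j,w_j)\in D$ and $p_{j+1}=g(q_j,w_j)$, where

$$
p_j:=\phi(t_j,j),\qquad q_j:=\phi(t_{j+1},j),\qquad w_j:=u(t_{j+1},j).
$$

Solution pairs are concatenated as in [10]: the second is shifted in hybrid time and supplies the value at the junction.

## III. Problem Statement

**Problem 1 (Optimal motion planning).** Let $X_0,X_f\subset\mathbb R^n$ and $X_u\subset\mathbb R^n\times\mathbb R^m$. A *motion plan* is a solution pair with $p_0\in X_0$ and $q_J\in X_f$ that takes no value in $X_u$. Among motion plans, minimize

$$
c(\psi)=\sum_{j=0}^{J}\int_{t_j}^{t_{j+1}}L_C(\psi(t,j))\,dt+\sum_{j=0}^{J-1}L_D(q_j,w_j).
$$

The infimum is denoted $c^*$ and need not be attained.

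No plan can end at a state $x$ with $\{x\}\times\mathbb R^m\subset X_u$, so we delete such states from $X_f$. The next assumption is in force throughout.

**Assumption 3.1.** The sets $C$, $D$ and $X_0$ are compact, and $X_0\cap\overline{X_f}=\emptyset$. The maps $f,g,L_C,L_D$ are Lipschitz on $\mathbb R^n\times\mathbb R^m$. Moreover, $f$ is bounded, $\inf L_C>0$, and $L_D\ge0$.

The cost in [10] is an abstract functional, while we treat only the form above. This form includes the hybrid time used in both examples of [10], for which $L_C=L_D=1$.

Measuring time by accumulated running cost is a bi-Lipschitz change of variable along each solution pair. It preserves motion plans and their costs, and it replaces $f$ by $f/L_C$, which is again bounded and Lipschitz. **In Sections IV and V we therefore take $L_C\equiv1$.** Fix $L,M\ge1$ such that $|f|\le M$ and

$$
|F(x,u)-F(x',u')|\le L(|x-x'|+|u-u'|)\qquad\text{for }F\in\{f,g,L_D\}.
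$$

**Example 3.2 (Actuated bouncing ball).** This is a compact version of the example in [10], with a ball as the final set. Let $\gamma=9.81$ and

$$
f(x,u)=(x_2,-\gamma),\qquad C=[0,30]\times[-30,30]\times[0,5],
$$

$$
g(x,u)=(x_1,-0.8x_2+u),\qquad D=\{0\}\times[-30,0]\times[0,5],
$$

where $f$ is saturated far from $C$. Take $X_0=\{(15,0)\}$, $X_f=(10,0)+0.1\mathbb B$, $X_u=\{(x,u):x_1\ge20\}$ and $L_C=L_D=1$. Since $D$ has empty interior, no plan with a jump has positive dynamics clearance in the sense of [10].

## IV. HyNWT: A Sparse Motion Planning Algorithm for Hybrid Systems

### A. Overview

HyNWT takes a step $h\in(0,1]$, a witness spacing $\delta\in(0,h]$, a cost budget $B$, and $h$-nets $\mathcal X_0,\mathcal U_C,\mathcal U_D$ of $X_0,U_C,U_D$. Each vertex $v$ has a state $\bar x_v$ and an integer *level* $i$, and the path leading to $v$ costs at most $ih$.

Every level has two kinds of witnesses, each with one representative vertex.

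- A *flow witness* is a point $s\in\delta\mathbb Z^n$. It keeps the nearest vertex offered to it.
- A *jump witness* is a cell of the same lattice. It keeps the first vertex offered to it.

A representative may lie many cells away from its flow witness. When it is extended by flow, the witness is translated by the same displacement. The translated point, called the *anchor*, determines which witnesses are offered the new vertex.

As in [10], simulation and safety checking are treated as exact.

### B. HyNWT Algorithm

**Algorithm 1 (HyNWT).**

1. For each $x\in\mathcal X_0$, create a root $v$ with state $x$ at level $0$, and call $\mathit{offer}(v,x)$.
2. For $i=0,1,\dots,\lfloor B/h\rfloor$, do the following.
   - **Flows.** For each flow witness $s$ of level $i$, with representative $v$, and each $a\in\mathcal U_C$, compute the edge $\mathit{flow}(\bar x_v,a)$. If it is safe, create a child $v^+$ at its end state $x^+$ with level $i+1$, and call $\mathit{offer}(v^+,\,s+x^+-\bar x_v)$.
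   - **Jumps.** For each jump witness of level $i$, with representative $v$, and each $w\in\mathcal U_D$, test whether $(\bar x_v,w)\in D\setminus X_u$. If so, create a child $v^+$ at $x^+=g(\bar x_v,w)$ with level $i+1+\lfloor L_D(\bar x_v,w)/h\rfloor$, and call $\mathit{offer}(v^+,x^+)$.
3. Return the path to the recorded vertex, if there is one.

The two functions are as follows.

*1) $\mathit{flow}(x,a)$.* For $(x,a)\in C'\times U_C$, let $\xi$ solve $\dot\xi=f(\xi,a)$ with $\xi(0)=x$, and put

$$
t^*=\sup\{t\in[0,h]:(\xi(t'),a)\in C\text{ for all }t'\in[0,t]\},\qquad\sup\emptyset:=0.
$$

The edge is $(\xi,a)$ on $[0,t^*]$. It is *safe* if $(\xi(t),a)\notin X_u$ for $0\le t<t^*$. Edges of length zero are allowed.

We call $(x,a)$ *blocked* if $t^*=0$, a property that does not depend on $h$. Since $C$ is closed,

$$
\xi(t^*)\in C',\qquad\text{and }(\xi(t^*),a)\text{ is blocked whenever }t^*<h.\tag{1}
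$$

*2) $\mathit{offer}(v,y)$.* Let $v$ have state $x$ and level $i$, and let $y$ be the anchor. If $ih>B$, discard $v$. Otherwise apply each of the following rules.

- If $x\in C'$, consider the $2^n$ points $s\in\delta(\lfloor y/\delta\rfloor+\{0,1\}^n)$. At level $i$, make $v$ the representative of each such $s$ that has none, or whose representative is farther from $s$ than $x$ is.
- If $x\in D'$ and the cell $\lfloor x/\delta\rfloor$ has no representative at level $i$, make $v$ its representative.
- If $x\in X_f$ and no vertex at least as cheap has been recorded, record $v$ in place of the previous record.

A vertex that is neither a representative nor recorded is deleted. Children have higher levels than their parents. Hence the representatives of a level are final before that level is expanded, and no parent is ever deleted.

An *iteration* is one root insertion or one attempted extension. It uses at most one simulation and $O(2^n)$ table operations.

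By induction on $i$, a flow witness of level $i$ differs from its representative by at most $(i+1)\delta\le B+1$ in each coordinate. Each level therefore has $O(\delta^{-n})$ witnesses, and a run uses

$$
O(h^{-1}\delta^{-n})\text{ stored vertices}\qquad\text{and}\qquad O(h^{-m-1}\delta^{-n})\text{ iterations}.\tag{2}
$$

The constants depend on $n$, $m$, the sets $C,D,X_0$, and an upper bound on $B$.

### C. Solution Checking during HyNWT Construction

Concatenate the edges leading to the recorded vertex, omitting flow edges of length zero. At least one edge remains, because $X_0\cap X_f=\emptyset$. Each junction takes the initial value of the next edge. This value is safe, and it lies in $C$ for a flow edge and in $D$ for a jump edge. At the final time, choose an input that is safe for the final state. The result is a motion plan for $\mathcal H$ itself.

## V. Asymptotic Optimality Analysis

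We first define the plans against which HyNWT competes. A *gauge* is a nondecreasing function $\omega:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\omega(r)\ge r$ and $\omega(r)\to0$ as $r\to0$.

Given a motion plan and a margin $\eta\in(0,1]$, let $\mathcal N(x,u):=(x+\eta\mathbb B)\times(u+\eta\mathbb B)$. Nearby plans begin their $j$-th interval in

$$
E_0:=X_0\cap(p_0+\eta\mathbb B),\qquad E_j:=g\big(D\cap\mathcal N(q_{j-1},w_{j-1})\big)\cap(p_j+\eta\mathbb B)\quad(j\ge1).
$$

They must end it in $Y_j:=D'$ for $j<J$, and in $Y_J:=X_f$.

**Definition 5.1 (Regular plan).** A motion plan $\psi=(\phi,u)$ is *$(\eta,\omega)$-regular* if the following hold.

1. For $j<J$, $\mathcal N(q_j,w_j)\cap(D'\times U_D)\subset D\setminus X_u$.
2. For all $j$ and all $t\in(t_j,t_{j+1})$, $\mathcal N(\psi(t,j))\cap C\cap X_u=\emptyset$.
3. Each $j\in\{0,\dots,J\}$ is of one of three kinds.
   - **(a) No flow.** Here $t_j=t_{j+1}$ and $E_j\subset Y_j$.
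   - **(b) Free flow.** Here $E_j\subset C'$ and $C'\cap(q_j+\eta\mathbb B)\subset Y_j$. No set $\mathcal N(\psi(t,j))$ with $t\in(t_j,t_{j+1})$ contains a blocked pair.
   - **(c) Flow to a guard.** Here $E_j\subset C'$, and:
     - (c1) for $t\in(t_j,t_{j+1})$, every blocked $(x,a)\in\mathcal N(\psi(t,j))$ satisfies $t_{j+1}-t\le\omega(|x-\phi(t,j)|)$;
     - (c2) every blocked $(x,a)$ with $|x-q_j|\le\eta$ has $x\in Y_j$;
     - (c3) for some $\hat a_j\in U_C$ with $\mathcal N(q_j,\hat a_j)\cap C\cap X_u=\emptyset$, the solution of $\dot\xi=f(\xi,\hat a_j)$ from $q_j$ satisfies $t\le\omega(\operatorname{dist}(\xi(t),C'))$ on $[0,\eta]$.

A plan is *regular* if this holds for some $\eta$ and $\omega$. It is *transversal* if it holds with $\omega(r)=r/\sigma$ for some $\sigma\in(0,1]$.

**Remark 5.2.** Conditions (c1) and (c3) say that the plan meets the guard only at the end of the interval, and that it would leave $C'$ if continued. Tangential crossings are allowed: a cubic crossing corresponds to a gauge of order $r^{1/3}$. The sets $X_0$, $C$ and $D$ may have empty interior, and inputs may lie on the boundary of $U_C$ or $U_D$. The definition excludes grazing a guard and then flowing on. It also excludes optional jumps from a thin jump set met inside the flow set. Corollary 5.8 covers both cases when inflation is allowed.

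The analysis follows a vertex $x$, a witness or anchor $y$, and a reference point $z$ through the quantity

$$
Q(x,y,z):=|x-y|^2+|y-z|^2=\tfrac12|x-z|^2+2\left|y-\tfrac{x+z}{2}\right|^2.\tag{3}
$$

In particular, $|x-z|\le\sqrt{2Q(x,y,z)}$. The first lemma shows that pruning adds only $O(\delta^2)$ to $Q$, however large $Q$ already is.

**Lemma 5.3.** Suppose a vertex with state $x\in C'$ and level $i\le B/h$ is offered with anchor $y$. For every $z\in\mathbb R^n$, some flow witness $s$ of level $i$ has a final representative whose state $x'$ satisfies

$$
Q(x',s,z)\le Q(x,y,z)+n\delta^2/2.
$$

*Proof.* Let $\mu=(x+z)/2$. In coordinate $l$, the two possible values of $s_l$ are the ends of an interval of length $\delta$ containing $y_l$. Choose the end nearer to $\mu_l$. If $\mu_l$ lies in the interval, then $|s_l-\mu_l|\le\delta/2$. Otherwise $|s_l-\mu_l|\le|y_l-\mu_l|$.

Thus $|s-\mu|^2\le|y-\mu|^2+n\delta^2/4$, and (3) gives $Q(x,s,z)\le Q(x,y,z)+n\delta^2/2$. The vertex was offered to $s$, so $|x'-s|\le|x-s|$. Hence $Q(x',s,z)\le Q(x,s,z)$. ∎

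The next lemma replaces a measurable input by one of its own values on each step.

**Lemma 5.4.** Let $z:[0,T]\to\mathbb R^n$ solve $\dot z=f(z,\tilde u(t))$ with $\tilde u$ measurable, and let $N=\lfloor T/h\rfloor$. There are times $\tau_k\in(kh,(k+1)h)$ for $0\le k<N$, and points $z_0=z(0),z_1,\dots,z_N$, such that

$$
|z_k-z(kh)|\le4nMh,\qquad|z_{k+1}-z_k-hf(z(kh),\tilde u(\tau_k))|\le LMh^2/2.
$$

*Proof.* We use the following theorem of Bárány and Grinberg [15]. *If $V_1,\dots,V_N\subset\mathbb B\subset\mathbb R^n$ and $0\in\operatorname{conv}V_k$ for all $k$, then there are $e_k\in V_k$ with $|e_1+\dots+e_k|\le2n$ for all $k$.*

We recall the argument. By Carathéodory's theorem, the sets may be taken finite. At stage $k$ we hold probability vectors on $V_1,\dots,V_k$ whose means sum to zero. To reach this stage, append a zero-mean probability vector on $V_k$. Then move to a vertex of the polytope of such families whose supports lie in the current supports. This polytope is cut out of an orthant by $k+n$ equations, so all but at most $n$ of the probability vectors become point masses. A point mass never changes afterwards. Choose each $e_k$ in its final support. Then $e_1+\dots+e_k$ differs from the zero sum of the stage-$k$ means in at most $n$ terms, each by at most $2$.

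Now let $\bar f_k$ be the average of $f(z(kh),\tilde u(t))$ over $t\in(kh,(k+1)h)$. In finite dimension, an average lies in the convex hull of the values averaged. So the set

$$
\{f(z(kh),\tilde u(t))-\bar f_k:\ t\in(kh,(k+1)h)\}\subset2M\mathbb B
$$

has $0$ in its convex hull. The theorem gives times $\tau_k$ for which the points

$$
z_k:=z(kh)+h\sum_{l<k}\big(f(z(lh),\tilde u(\tau_l))-\bar f_l\big)
$$

satisfy the first bound. The left side of the second bound equals $|z((k+1)h)-z(kh)-h\bar f_k|$, which is at most $\int_0^hLMt\,dt$. ∎

We next bound the growth of $Q$ along a flow edge of full length.

**Lemma 5.5.** In the setting of Lemma 5.4, let $Lh\le1$ and $|a-\tilde u(\tau_k)|\le h$. Given $x,s\in\mathbb R^n$, let $\xi$ solve $\dot\xi=f(\xi,a)$ from $x$. Put $x^+=\xi(h)$ and $y=s+x^+-x$. Then

$$
Q(x^+,y,z_{k+1})\le(1+8Lh)\,Q(x,s,z_k)+108n^2LM^2h^3.
$$

*Proof.* Put $R=\sqrt{Q(x,s,z_k)}$, $A=6nMh$ and $d=(x^+-x)-(z_{k+1}-z_k)$. For $t\in[0,h]$, we have $|\xi(t)-z(kh)|\le\sqrt2R+4nMh+Mt$. Hence

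$$
|d|\le Lh\left(\sqrt2R+4nMh+\tfrac12Mh+h\right)+\tfrac12LMh^2\le Lh(\sqrt2R+A).
$$

Since $x^+-y=x-s$ and $y-z_{k+1}=s-z_k+d$, the new value of $Q$ is at most $(R+|d|)^2$. Using $Lh\le1$,

$$
(R+|d|)^2\le R^2+Lh(4R^2+A^2)+Lh(4R^2+2A^2),
$$

which is the claimed bound. ∎

The main result follows.

**Theorem 5.6.** *Suppose Assumption 3.1 holds, and let $\bar c>0$. There is $K\ge1$, depending only on $n,L,M,\bar c$, with the following property. Let $\psi$ be an $(\eta,\omega)$-regular motion plan with $J$ jumps and $c(\psi)\le\bar c$. Define*

$$
r_0=h+\frac{\delta}{\sqrt h},\qquad r_{j+1}=K\omega(Kr_j),\qquad\Delta=r_{J+1}.
$$

*If $\Delta\le\eta$ and $B\ge c(\psi)+\Delta$, then HyNWT returns a motion plan for $\mathcal H$ of cost at most $c(\psi)+\Delta$.*

*For every gauge, $\Delta\to0$ as $r_0\to0$. For $\omega(r)=r/\sigma$,*

$$
\Delta=(K^2/\sigma)^{J+1}\left(h+\delta/\sqrt h\right),
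$$

*which is $O(\delta^{2/3})$ when $\delta=h^{3/2}$.*

*Proof.* We follow $\psi$ one interval at a time. During flow, Lemmas 5.3 and 5.5 keep some representative close to $\psi$. At a guard, we follow a continuation of $\psi$ that leaves $C'$, which forces an edge to stop exactly on the guard.

Set

$$
K_0^2=e^{8L(\bar c+1)}\left(1+108n^2LM^2(\bar c+1)+\tfrac n2(\bar c+2)\right),
$$

$$
K_1=2K_0+6nM,\qquad K_2=3M+\sqrt n+1,\qquad K=\max\{K_1,2LK_2\}.
$$

Note that $\delta\le h\le r_0\le\dots\le r_{J+1}\le\eta\le1$. Let $\kappa_j$ be the cost of $\psi$ up to hybrid time $(t_j,j)$. We prove the following by induction on $j\le J$.

> **(A$_j$)** Some vertex with state $x\in E_j$ and level $i$ is offered with anchor $x$, where $|x-p_j|\le r_j$ and $ih\le\kappa_j+r_j$.

A root within $h$ of $p_0$ gives (A$_0$). Assume (A$_j$), and write

$$
r=r_j,\qquad T=t_{j+1}-t_j,\qquad\rho=K_1r,\qquad\Omega=\omega(\rho).
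$$

Then

$$
h\le r\le\rho\le\Omega,\qquad2LK_2\Omega\le r_{j+1}\le\eta.\tag{4}
$$

In particular, $Lh\le1$. Every vertex used below has level at most $(c(\psi)+\Delta)/h$, so the budget discards none of them. We first establish the following.

> **(B$_j$)** Some vertex with state $\hat x\in Y_j$ and level $\hat\imath$ is offered, where $|\hat x-q_j|\le3M\Omega$ and $\hat\imath h\le\kappa_j+T+3\Omega$.

For kind (a), the vertex of (A$_j$) serves. Steps 1 and 2 treat the other kinds.

*Step 1: following the flow.* Put $z(t)=\phi(t_j+t,j)$ on $[0,T]$ and $\tilde u(t)=u(t_j+t,j)$ on $[0,T)$. For kind (b), let $\theta=0$. For kind (c), let $\theta=\Omega+h\le2\Omega\le\eta$, and continue $z$ over $[T,T+\theta]$ with $\tilde u=\hat a_j$. Apply Lemma 5.4 on $[0,T+\theta]$, and note that $Nh\le\bar c+1$.

We construct offered vertices with states $x_k\in C'$, anchors $y_k$ and levels $i+k$, starting from $x_0=y_0=x$. Put

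$$
W_k=Q(x_k,y_k,z_k)+n\delta^2/2.
$$

Suppose the $k$-th vertex is given and $k<N$. By Lemma 5.3, some flow witness $s$ of level $i+k$ has a representative with state $x_k'$ and $Q(x_k',s,z_k)\le W_k$. The algorithm extends it with an input $a_k\in\mathcal U_C$ within $h$ of $\tilde u(\tau_k)$. Call this the $k$-th edge.

If this edge is safe and has length $h$, let $x_{k+1}$ and $y_{k+1}$ be its end state and anchor. Then $x_{k+1}\in C'$ by (1), and Lemma 5.5 gives

$$
W_{k+1}\le(1+8Lh)W_k+108n^2LM^2h^3+n\delta^2/2.
$$

Since $h\le r$ and $\delta^2/h\le r^2$, every index $k$ reached by the construction satisfies

$$
W_k\le e^{8Lkh}\left(r^2+108n^2LM^2kh^3+(k+1)n\delta^2/2\right)\le K_0^2r^2.\tag{5}
$$

Consequently, every state $\xi$ on the $k$-th edge, whatever its length, satisfies

$$
|\xi-z(\tau_k)|\le Mh+\sqrt2K_0r+4nMh+Mh\le\rho.\tag{6}
$$

The pairs checked for safety on this edge lie in $C$. If $\tau_k<T$, they lie in $\mathcal N(\psi(t_j+\tau_k,j))$ by (6), so item 2 of Definition 5.1 makes the edge safe. If $\tau_k\ge T$, the kind is (c). The pairs then lie in $\mathcal N(q_j,\hat a_j)$, because $\rho+M\theta\le3M\Omega\le\eta$, so (c3) makes the edge safe.

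Thus the construction either reaches $k=N$ or stops at a safe edge shorter than $h$. By (1), such an edge ends at a blocked pair.

*Step 2: ending the flow.* For kind (b), a short edge would put a blocked pair in $\mathcal N(\psi(t_j+\tau_k,j))$, which is excluded. So $x_N$ exists, and (5) gives

$$
|x_N-q_j|\le\sqrt2K_0r+4nMh+Mh\le\rho.
$$

As $x_N\in C'$, we get $x_N\in Y_j$. Also $(i+N)h\le\kappa_j+r+T$, so (B$_j$) holds.

For kind (c), suppose $x_N$ exists. Then $\operatorname{dist}(z(Nh),C')\le|z(Nh)-x_N|\le\rho$. On the other hand,

$$
\eta\ge Nh-T>\theta-h=\omega(\rho),
$$

which contradicts (c3). Hence some edge $k<N$ ends at a state $\hat x$ with $(\hat x,a_k)$ blocked, and this state is offered at level $i+k+1$.

If $\tau_k<T$, then (c1) and (6) give $T-\tau_k\le\Omega$. Otherwise $0\le\tau_k-T\le2\Omega$. In both cases,

$$
|\hat x-q_j|\le\rho+2M\Omega\le3M\Omega\le\eta,
$$

so $\hat x\in Y_j$ by (c2). Finally, $(i+k+1)h\le\kappa_j+r+T+\theta\le\kappa_j+T+3\Omega$. This proves (B$_j$).

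*Step 3: the jump.* Let $j<J$, so that $\hat x\in D'$. At level $\hat\imath$, the cell of $\hat x$ has a representative with state $x'\in D'$ and $|x'-\hat x|\le\sqrt n\,\delta$. Choose $w\in\mathcal U_D$ within $h$ of $w_j$. Then

$$
|x'-q_j|+|w-w_j|\le K_2\Omega\le\eta.
$$

By item 1 of Definition 5.1, $(x',w)\in D\setminus X_u$. So the algorithm offers $x^+=g(x',w)$ with anchor $x^+$.

By (4), $|x^+-p_{j+1}|\le LK_2\Omega\le r_{j+1}$, and hence $x^+\in E_{j+1}$. Since $K_2\ge5$, its level $i^+$ satisfies

$$
i^+h\le\hat\imath h+h+L_D(x',w)\le\kappa_{j+1}+4\Omega+LK_2\Omega\le\kappa_{j+1}+r_{j+1}.
$$

This proves (A$_{j+1}$).

*Step 4: the final set.* By (B$_J$), a vertex in $X_f$ is offered whose cost is at most $\hat\imath h\le c(\psi)+\Delta$. The recorded vertex costs no more, and its path is a motion plan by Section IV-C. The statements about $\Delta$ follow from the recursion that defines it. ∎

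The *anytime version* runs Algorithm 1 in rounds $\ell=1,2,\dots$, with $h=2^{-\ell}$ and $\delta=h^{3/2}$. The budget is the cost of the best plan found so far, or $\ell$ if there is none. It needs no knowledge of $K$, $\eta$, $\omega$ or $J$. Let $c_k$ be the best cost found in the first $k$ iterations, counted over all rounds.

**Corollary 5.7.** *Suppose Assumption 3.1 holds and $c^*<\infty$.*

1. *If $c_{\rm reg}$ is the infimum of the costs of regular plans, then $c^*\le\lim_kc_k\le c_{\rm reg}$. In particular, $c_k\to c^*$ when $c_{\rm reg}=c^*$.*
2. *Suppose there are $\sigma,\bar J,K'$ such that, for all small $\eta$, some $(\eta,\,r\mapsto r/\sigma)$-regular plan has at most $\bar J$ jumps and cost at most $c^*+K'\eta$. Then*

$$
c_k-c^*=O\left(k^{-2/(3n+2m+2)}\right).
$$

*Proof.* Every returned path is a motion plan, so $c_k\ge c^*$. Fix a regular plan $\psi$. Since $r_0=2h$, we have $\Delta\to0$ along the rounds. In each late round, either Theorem 5.6 applies, or the budget is the cost of a known plan and is below $c(\psi)+\Delta$. Either way, the round ends with best cost at most $c(\psi)+\Delta$. This proves item 1.

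For item 2, take $\bar c=c^*+1$. In each late round, apply the same argument to the plan with margin $\eta=2(K^2/\sigma)^{\bar J+1}h$. That round ends with gap at most $(K'+1)\eta=O(2^{-\ell})$. The budgets are bounded, because they do not increase once a plan is known. By (2), the first $\ell$ rounds take $O(2^{\ell(3n/2+m+1)})$ iterations, which gives the rate. ∎

We now return to the setting of [10]. The inflation $\mathcal H_{\delta_f}$ is obtained by adding $\delta_f\mathbb B\times\delta_f\mathbb B$ to $C$ and to $D$.

**Corollary 5.8.** *Suppose Assumption 3.1 holds. Let $\psi$ be a motion plan for $\mathcal H$ with $J$ jumps and safety clearance $\delta_c>0$, meaning that $q_J+\delta_c\mathbb B\subset X_f$ and every set $\psi(t,j)+(\delta_c\mathbb B\times\delta_c\mathbb B)$ misses $X_u$. Let $K$ correspond to some $\bar c\ge c(\psi)$, and suppose*

$$
\delta=h^{3/2},\qquad\Delta:=2K^{2J+2}h\le\min\{\delta_c,\delta_f/2,1\},\qquad B\ge c(\psi)+\Delta.
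$$

*Then HyNWT, run on $\mathcal H_{\delta_f}$, returns a motion plan for $\mathcal H_{\delta_f}$ of cost at most $c(\psi)+\Delta$. For each fixed $\delta_f>0$, the anytime version satisfies $c_k\le c(\psi)+O(k^{-2/(3n+2m+2)})$.*

*Proof.* Let $\eta=\min\{\delta_c,\delta_f/2,1\}$. We check that $\psi$ is $(\eta,\,r\mapsto r)$-regular for $\mathcal H_{\delta_f}$. Items 1 and 2 of Definition 5.1 follow from the inflation and the clearance. So does the inclusion $q_j+\eta\mathbb B\subset Y_j$ for every $j$. Intervals of length zero are therefore of kind (a).

On any other interval, $p_j\in C'$ because $C'$ is closed, so $E_j$ lies in the projection of the inflated flow set. Each $\mathcal N(\psi(t,j))$ with $t\in(t_j,t_{j+1})$ lies in the interior of the inflated flow set, so it contains no blocked pair. Such intervals are of kind (b).

Theorem 5.6 gives the first claim. The argument for Corollary 5.7, with $\psi$ fixed, gives the second. ∎

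Since $K$ does not depend on $\delta_f$, an inflation of order $h$ suffices. No clearance inside $X_0$ is needed.

## VI. Illustration of HyNWT and Comparison with HySST

**Example 6.1 (Actuated bouncing ball, continued).** In Example 3.2, the first impact occurs at $t_1=\sqrt{30/\gamma}$, with speed between $17.15$ and $17.16$. Conservation of energy rules out plans with no jump. Each $x\in X_f$ is reached with one jump, using an input in $[0.2,0.4]$, at cost

$$
t_1+1+\frac{\sqrt{x_2^2+2\gamma x_1}-x_2}{\gamma}<4.3.
$$

Plans with more jumps cost over $6$. Hence $c^*$ is the minimum of this Lipschitz function over $X_f$. For $\eta\le0.1$, move a minimizer by at most $\eta$ toward the center of $X_f$. This gives a plan with $q_1+\eta\mathbb B\subset X_f$ and cost $c^*+O(\eta)$.

The blocked pairs near this plan have $x_1=0$ and $x_2\le0$, so their states lie in $D'$. During the fall, the height is $\gamma(t_1+t)(t_1-t)/2\ge t_1-t$. If the fall is continued for time $t$ past the impact, the height is at most $-17t$. So the first interval is of kind (c) with $\omega(r)=r$.

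The second interval stays at distance more than $1$ from the blocked states, and $E_1\subset C'$, so it is of kind (b). Items 1 and 2 of Definition 5.1 hold because $D=D'\times U_D$ and the plan is far from $X_u$. Corollary 5.7 gives $c_k-c^*=O(k^{-1/5})$, and every returned plan bounces exactly on the floor.

For the comparison, recall the pruning rule of HySST, with radius $\delta_s$. A new vertex farther than $\delta_s$ from all witnesses becomes a witness. Any other new vertex is kept only if it is cheaper than the representative of its nearest witness. The next example is an instance of the crowding out described in [8].

**Example 6.2 (The theorem of [10] fails as stated).** Let $n=m=1$, $C=X_u=\emptyset$, $D=[-20,30]\times[0,1]$, $X_0=[-10,10]$ and $X_f=[40,60]$. Let the cost count jumps. Let $g$ depend only on $x$, equal $20$ for $x\le10$, equal $21$ at $x=20$, equal $50$ for $x\ge21$, and be affine in between.

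The plan $0\to20\to21\to50$ is optimal and has safety clearance $10$. Take inflation $10$, selection radius $\delta_{BN}=1$ and pruning radius $\delta_s=2$. Then $\delta_{BN}+2\delta_s<10$, and the other hypotheses of [10] hold as well.

Every plan passes through $20$ and then $21$. The state $20$ becomes a witness whose representative has cost $1$. Every vertex at $21$ has cost $2$ and is discarded. So HySST never finds a plan.

A smaller radius repairs this example, but the next result limits what a small radius can guarantee.

**Proposition 6.3.** *For every $\delta_s\in(0,10^{-4}]$, there is a problem with $n=2$ and $m=1$ that satisfies Assumption 3.1 and has the following properties.*

1. *The constants $L$ and $M$ do not depend on $\delta_s$, and there is a $(1/4,\,r\mapsto r)$-regular plan $\psi$ with one jump and cost at most $3$.*
2. *Run HySST on this problem with pruning radius $\delta_s$, any $\delta_{BN}>0$, and uniformly sampled constant inputs of duration at most $1$. With positive probability, it never finds a plan cheaper than $c(\psi)+\sqrt{\delta_s}/40$.*

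*Proof.* Let $\beta=\sqrt{\delta_s/8}$ and $\chi(x_1)=\beta\sin(x_1/\beta)$. On $C=D=[0,1]\times[-1,1]\times[0,1]$, put

$$
f=(1,\chi(x_1)u),\quad g=(5,0),\quad L_C=1+\tfrac12|\chi(x_1)|u,\quad L_D=3-x_1-x_2.
$$

Extend these maps by composing them with the projection onto $C$. Let $X_0=\{0\}$, $X_f=(5,0)+\mathbb B$ and $X_u=\emptyset$. The data are bounded and Lipschitz uniformly in $\beta$.

Let $\psi$ use $u=1$ where $\chi>0$ and $u=0$ elsewhere, and let it jump at $x_1=1/2$. At that point $x_2\ge2\beta^2\lfloor1/(4\pi\beta)\rfloor$, so

$$
c(\psi)=3-x_2/2\le3-\beta/(4\pi)+\beta^2.
$$

Blocked pairs have $x_1=1$ or $|x_2|=1$. The two intervals of $\psi$ are therefore of kinds (b) and (a), which proves item 1.

For item 2, choose an integer $N$ with $b:=1/N\in[1.2\delta_s,1.3\delta_s]$. Suppose the first $2N$ iterations all extend the root by flow, with inputs close to $0$. Suppose the durations are close to $b,2b,\dots,Nb$, and then close to $(k-\frac12)b+\delta_s/40$ for $k=1,\dots,N$. This event has positive probability for every closeness tolerance, because the root is selected whenever the random state is within $\delta_{BN}$ of it.

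The first $N$ extensions create witnesses $1,\dots,N$, and the next $N$ replace their representatives. For a small enough tolerance, the following then hold, where $Z=[0,1]\times[-\delta_s/2,\delta_s/2]$.

- (i) Every vertex in $C'$ has $|x_2|\le\delta_s/4$.
- (ii) Every point of $Z$ is within $\delta_s$ of a witness.
- (iii) A point of $Z$ whose nearest witness is the $k$-th, with $k\ge1$, has $x_1\ge(k-\frac12)b-\delta_s/20$. The representative of that witness costs at most $(k-\frac12)b+\delta_s/20$.

We show that these properties persist. Jumps lead only to $(5,0)$ and do not affect them. A constant-input edge changes $x_2$ by at most $2\beta^2=\delta_s/4$. By (i) and (ii), it ends in $Z$ and creates no witness.

The root has cost zero and is never replaced. So the end state $x$ is kept only if it beats the representative of a witness $k\ge1$. Any path to $x$ costs at least $x_1+|x_2|/2$, so (iii) gives

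$$
x_1+|x_2|/2<(k-\tfrac12)b+\delta_s/20\le x_1+\delta_s/10.
$$

Thus $|x_2|\le\delta_s/5$, which preserves (i). Since the costs of representatives only decrease, (iii) is preserved too.

Every plan ever found therefore costs at least $3-\delta_s/8=3-\beta^2$. It exceeds $c(\psi)$ by at least $\beta/(4\pi)-2\beta^2\ge\sqrt{\delta_s}/40$. ∎

On this family, Theorem 5.6 bounds the excess cost of HyNWT over $\psi$ by $O(\delta^{2/3})$, with a uniform constant. In general, a uniform guarantee of accuracy $\varepsilon$ forces HySST to use $\delta_s=O(\varepsilon^2)$. Covering an $n$-dimensional region at that radius takes at least order $\varepsilon^{-2n}$ witnesses. Against transversal plans, HyNWT needs $O(\varepsilon^{-3n/2-1})$ witnesses over all levels, which is of smaller order for $n\ge3$.

## VII. Conclusion

When each witness keeps its nearest vertex, $N$ pruning steps cause an error of order $\delta\sqrt N$. For compact Lipschitz problems with positive running cost, this yields a planner whose outputs solve the original hybrid system and whose limiting cost is at most that of every regular plan. The convergence rate is polynomial under the transversality and margin condition of Corollary 5.7.

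We do not claim that the exponent $3n/2+m+1$ is optimal. Problem 1 contains the minimization of a Lipschitz jump cost over $n+m$ variables, so no method based on pointwise evaluations has a worst-case exponent below $n+m$ [17]. Closing this gap and treating grazing plans without inflation remain open.

## References

[1] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *Int. J. Robotics Research*, vol. 35, no. 5, 2016.

[2] N. Perrault, Q. H. Ho, and M. Lahijanian, "Kino-PAX⁺: Near-optimal massively parallel kinodynamic sampling-based motion planner," arXiv:2602.02846, 2026.

[3] M. Moncton and E. Frew, "Rapidly-iterating grid-based near-optimal kinodynamic motion planning," arXiv:2609.22733, 2026.

[4] K. Hauser and Y. Zhou, "Asymptotically optimal planning by feasible kinodynamic planning in a state-cost space," *IEEE Trans. Robotics*, vol. 32, no. 6, 2016.

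[5] M. Kleinbort et al., "Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space," arXiv:1909.05569, 2019.

[6] B. Paden and E. Frazzoli, "A generalized label correcting method for optimal kinodynamic motion planning," in *Algorithmic Foundations of Robotics XII*, Springer, 2020.

[7] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: Coverage, complexity, and computation," arXiv:2608.26314, 2026.

[8] M. Moncton and E. Frew, "Achieving asymptotic near-optimality without δ-similarity," arXiv:2609.04464, 2026.

[9] N. Wang and R. G. Sanfelice, "A rapidly-exploring random trees motion planning algorithm for hybrid dynamical systems," arXiv:2210.15082, 2022.

[10] N. Wang and R. G. Sanfelice, "HySST: A stable sparse rapidly-exploring random trees optimal motion planning algorithm for hybrid dynamical systems," arXiv:2305.18649, 2023.

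[11] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, vol. 10, 1974.

[12] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed., Springer, 2001.

[13] M. Akian and S. Liu, "Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem," arXiv:2407.06969, 2024.

[14] M. Sandberg, "The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one," arXiv:0901.4811, 2009.

[15] I. Bárány and V. S. Grinberg, "On some combinatorial questions in finite-dimensional spaces," *Linear Algebra Appl.*, vol. 41, 1981.

[16] R. G. Sanfelice, *Hybrid Feedback Control*, Princeton University Press, 2021.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
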